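# A short proof that the SimRank diagonal system is well conditioned in the row-sum norm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the condition number theorem of Oseledets, Ovchinnikov and Katrutsa for the linear system that determines the SimRank diagonal correction. The proof rests on one observation: the solution of the underlying Lyapunov equation attains its largest modulus on the diagonal. For every graph and every decay factor $c\in(0,1)$ this bounds the condition number in the row-sum norm by $(1+c)/(1-c)$. The constant is sharp and improves the original $2(1+c)/(1-c)^2$. The original statement is printed with the 1-norm. Read in the column-sum norm, it fails for large stars, and we prove it when the normalized adjacency matrix also has row sums at most one. The same argument bounds the error of a deterministic SimRank algorithm whose cost, for fixed $c$ and accuracy, is linear in the number of vertices and edges.

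**Keywords:** SimRank, Lyapunov equation, condition number, maximum principle

## 1. Introduction

This paper gives an elementary analysis of the diagonal estimation approach to SimRank [1], a measure of similarity between the vertices of a graph.

The SimRank matrix has $n^2$ entries, but it can be recovered from a diagonal correction with only $n$ unknowns, which solve a linear system [2, 3]. The main theorem of Oseledets, Ovchinnikov and Katrutsa [4, Theorem 1] bounds the condition number of this system by $2(1+c)/(1-c)^2$, independently of the graph. Their proof passes to an $n^2\times n^2$ Kronecker matrix, gets nonsingularity from the theory of inverse $M$-matrices, and estimates a Schur complement block by block.

We replace these steps by a single inequality, read first off the diagonal and then on it. This gives nonsingularity and the sharp bound $(1+c)/(1-c)$ together. The bound is in the row-sum norm, which is the norm in which the estimates of [4] are valid for all graphs; the column-sum norm needs an extra assumption. The proof is in Section 3.1 and uses no outside result. Sections 3.2 and 3.3 are a supplement on the linear complexity claim of [4].

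## 2. Problem statement

Let $G$ be a graph with $n$ vertices and let $c\in(0,1)$. Its normalized adjacency matrix has $A_{ij}=1/|I(j)|$ if $i$ belongs to the set $I(j)$ of in-neighbours of $j$, and $A_{ij}=0$ otherwise. Throughout the paper we assume only that
$$
A_{ij}\ge 0,\qquad \sum_i A_{ij}\le 1\quad\text{for all } j,
\tag{1}
$$
so weights and vertices without in-neighbours are allowed. Put $W=\sqrt c\,A$.

For a matrix $X$, write $\|X\|_C=\max_{i,j}|X_{ij}|$, and let $\operatorname{diag}X$ be its diagonal part. The norms $\|X\|_\infty$ and $\|X\|_1$ are the largest absolute row sum and column sum, and $\kappa_p(X)=\|X\|_p\|X^{-1}\|_p$. Since $(W^\top XW)_{ij}=c\sum_{k,l}A_{ki}A_{lj}X_{kl}$, assumption (1) gives
$$
\|W^\top XW\|_C\le c\,\|X\|_C .
\tag{2}
$$

The SimRank matrix is defined by
$$
S=W^\top SW-\operatorname{diag}(W^\top SW)+I .
\tag{3}
$$
By (2), the right-hand side is a contraction in $S$. It preserves the set of matrices with entries in $[0,1]$, so $S$ exists, is unique and lies in this set.

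For $d\in\mathbb R^n$, let $D(d)$ be the diagonal matrix with diagonal $d$. Again by (2), the discrete Lyapunov equation
$$
X=W^\top XW+D(d)
\tag{4}
$$
has the unique solution $S(d)=\sum_{k\ge0}(W^k)^\top D(d)W^k$. Define $Fd$ to be the vector of diagonal entries of $S(d)$. This is the operator $F$ of [4], and its matrix is
$$
F_{ij}=\sum_{k\ge0}\big((W^k)_{ji}\big)^2 .
\tag{5}
$$
Equation (3) says that $S=S(d_*)$ for a vector $d_*$ with $Fd_*=\mathbf 1$, the vector of ones. The problem is to bound the condition number of this system.

## 3. The maximum principle method

### 3.1 Bounding the condition number of $F$

**Theorem 1.** *Under assumption (1), the matrix $F$ is nonsingular and*
$$
\kappa_\infty(F)\le\frac{1+c}{1-c}.
$$

*Proof.* Take any $d\in\mathbb R^n$ and put $X=S(d)$. By (4) and (2),
$$
\|X-D(d)\|_C\le c\,\|X\|_C .
\tag{6}
$$
Off the diagonal, (6) says that $|X_{ij}|\le c\|X\|_C$. Since $c<1$, the largest modulus is attained on the diagonal:
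$$
\|X\|_C=\|Fd\|_\infty .
\tag{7}
$$
On the diagonal, (6) now says that $\|Fd-d\|_\infty\le c\|Fd\|_\infty$. By the triangle inequality,
$$
(1-c)\|Fd\|_\infty\le\|d\|_\infty\le(1+c)\|Fd\|_\infty .
$$
The left inequality gives $\|F\|_\infty\le 1/(1-c)$. The right one shows that $F$ is nonsingular and $\|F^{-1}\|_\infty\le1+c$. ∎

**The choice of norm.** The theorem in [4] carries the subscript 1, and its proof starts from $\|Z\|_1=c$, where $Z=W^\top\otimes W^\top$ and $A$ is column stochastic. However, it is the *rows* of $Z$ that sum to $c$. Its largest column sum is $c\|A\|_\infty^2$. The statement therefore has three possible readings.

1. The norm is the row-sum norm. Then Theorem 1 proves the statement for all graphs, with a constant smaller by the factor $2/(1-c)$.
2. The norm is the column-sum norm and $\|Z\|_1\le c$ is assumed, that is, the row sums of $A$ are also at most one. Then $A^\top$ satisfies (1). By (5), transposing $A$ transposes $F$, so Theorem 1 gives $\kappa_1(F)=\kappa_\infty(F^\top)\le(1+c)/(1-c)$.
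3. The norm is the column-sum norm and the graph is arbitrary. Then the statement is false, as Section 5.2 shows.

**The error equals the residual.** Applying (7) to $d-d_*$ gives
$$
\|S(d)-S\|_C=\|Fd-\mathbf 1\|_\infty .
$$
Thus, whichever solver produced $d$, its true residual is exactly the largest error in the scores $S(d)$.

### 3.2 Sparse approximate products

In [4] the condition number bound serves as a step towards a deterministic algorithm of linear complexity. We now show that such an algorithm can also be analysed by treating the diagonal and off-diagonal entries separately. Let $m$ be the number of nonzeros of $A$ and put $q=\sqrt c$. We count operations in exact arithmetic, and the constants in $\mathcal O(\cdot)$ depend only on $c$.

Following Tian and Xiao [5], we prune the powers of $W$. Fix a threshold $\tau\in(0,1)$, put $B_0=I$, and obtain $B_k$ from $B_{k-1}W$ by setting all entries smaller than $\tau$ to zero.

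**Theorem 2.** *Under assumption (1), each column of $B_k$ has at most $q^k/\tau$ nonzeros, and all nonzero $B_k$ can be computed in $\mathcal O((n+m)/\tau)$ operations. For every diagonal matrix $D$,*
$$
\|(W^k)^\top DW^k-B_k^\top DB_k\|_C\le\frac{2\tau q^k}{1-q}\,\|D\|_C .
\tag{8}
$$

*Proof.* By induction, $0\le B_k\le W^k$ entrywise, so the column sums of both matrices are at most $q^k$. Every nonzero of $B_k$ is at least $\tau$, which gives the sparsity bound.

Each nonzero of $W$ contributes one scaled column of $B_{k-1}$ to the product $B_{k-1}W$. This product is needed only while $q^{k-1}\ge\tau$. With one reusable work array of length $n$, it therefore costs $\mathcal O((n+m)q^{k-1}/\tau)$. Summing over $k$ gives the total cost.

The error $E_k=W^k-B_k$ satisfies $E_0=0$ and $E_k=E_{k-1}W+(B_{k-1}W-B_k)$. Hence $\|E_k\|_C\le q\|E_{k-1}\|_C+\tau$, and so $\|E_k\|_C\le\tau/(1-q)$. The difference in (8) equals $E_k^\top DW^k+B_k^\top DE_k$. By the bound on column sums, each of these two terms has norm at most $q^k\|E_k\|_C\|D\|_C$. ∎

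### 3.3 Assembling the algorithm

In place of the inexact GMRES of [4], we use the "varied-$D$" recurrence of Yu and McCann [6], applied to the pruned powers.

> **Algorithm 1.** Diagonal estimation with pruned powers
>
> **Data:** matrix $W$, threshold $\tau$, number of steps $K$.
>
> 1. Compute the nonzero matrices $B_l$ and set $D_0=I$.
> 2. For $k=1,\dots,K$, set $D_k=I-\operatorname{diag}\sum_{l=1}^{k}B_l^\top D_{k-l}B_l$.
>
> **Result:** the matrix $\widetilde S_K$ in factored form, where $\widetilde S_k=\sum_{l=0}^kB_l^\top D_{k-l}B_l$.

Step 2 makes every diagonal entry of $\widetilde S_k$ equal to one.

**Theorem 3.** *Assume (1), let $0<\varepsilon<1$, and take $\tau=(1-q)^2\varepsilon/16$ and $K=\lceil\log_c(\varepsilon/2)\rceil$. Then*
$$
\|\widetilde S_K-S\|_C\le\varepsilon .
$$
*For fixed $c$, Algorithm 1 takes $\mathcal O\big((m+n\log(2/\varepsilon))/\varepsilon\big)$ operations and $\mathcal O(m+n/\varepsilon)$ memory. Afterwards, any entry of $\widetilde S_K$ takes $\mathcal O(1/\varepsilon)$ operations.*

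*Proof.* Put $X_k=\sum_{l=0}^k(W^l)^\top D_{k-l}W^l$, so that $X_0=I$ and $X_k=W^\top X_{k-1}W+D_k$. We show by induction that
$$
\|X_k-\widetilde S_k\|_C\le\varepsilon/2,\qquad
\|X_k-S\|_C\le\max(\varepsilon/2,\,c^k),\qquad
\|D_k\|_C\le4 .
$$
All three bounds hold for $k=0$. Let $k\ge1$. The terms with $l=0$ in $X_k$ and $\widetilde S_k$ coincide. Summing (8) over the other terms gives $\|X_k-\widetilde S_k\|_C\le8\tau/(1-q)^2=\varepsilon/2$, which is the first bound.

The matrices $S$ and $\widetilde S_k$ have the same diagonal, so the diagonal entries of $X_k-S$ have modulus at most $\varepsilon/2$. Off the diagonal, $X_k-S$ agrees with $W^\top(X_{k-1}-S)W$. Together with (2), this gives the second bound. It follows that $X_k$ and $X_{k-1}$ have norm at most 2, so $D_k=X_k-W^\top X_{k-1}W$ satisfies the third bound.

Since $c^K\le\varepsilon/2$, the first two bounds at $k=K$ give the error estimate.

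By Theorem 2, for each $j$ the $j$-th columns of all the $B_l$ contain $\mathcal O(1/\varepsilon)$ nonzeros in total. Each $D_k$ takes one pass over these nonzeros for all $j$. The entry $(i,j)$ of $\widetilde S_K$ is a sum of weighted scalar products of the $i$-th and $j$-th columns, computed with the work array. Adding the cost of forming the $B_l$ and using $K=\mathcal O(\log(2/\varepsilon))$ gives the stated time and memory. ∎

For $m=\mathcal O(n)$ and fixed $c$ and $\varepsilon$, both time and memory are $\mathcal O(n)$. Theorem 3 concerns Algorithm 1 only, and we make no claim about the running time of the GMRES implementation in [4].

## 4. Comparison with existing proofs and methods

The only earlier proof of the condition number theorem that we know is the one in [4]. Table 1 compares it with the proof of Theorem 1.

**Table 1.** The two proofs, in the row-sum norm

| Step | Paper [4] | This paper |
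|---|---|---|
| Setting | permuted $n^2\times n^2$ block matrix | equation (4) |
| Nonsingularity | inverse $M$-matrices | inequality (6) |
| Norm of $F^{-1}$ | Schur complement, four block estimates | inequality (6) |
| Norm of $F$ | submatrix of a Neumann series | inequality (6) |
| Bound | $2(1+c)/(1-c)^2$ | $(1+c)/(1-c)$ |

The ingredients of our proof are standard. Inequality (2) underlies the convergence estimate of Lizorkin et al. [7] and is stated explicitly by Berezin et al. [8, Proposition 1]. Identity (7) is a discrete maximum principle. For the SimRank matrix itself it comes down to the familiar bound $S_{ij}\le c$ for $i\ne j$. Our contribution is to apply it to an arbitrary signed diagonal, where it controls $F$ and $F^{-1}$ at once.

Maehara, Kusumoto and Kawarabayashi showed that the equation $Fd=\mathbf 1$ characterizes the diagonal correction [3, Proposition 2.3]. Tian and Xiao identified the entries of $d_*$ as probabilities that two stopped random walks never meet again [5, Lemmas 4 and 5]. The sharp constant can also be reached from that viewpoint, or through Meyer's stochastic complements [9]. Those routes first construct a representation of $F^{-1}$, which the proof above does not need.

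The two components of Algorithm 1 come from [5] and [6], and Theorem 2 is essentially the pruning analysis of [5]. That paper estimates the diagonal by sampling, with preprocessing time $\mathcal O(m/\varepsilon+n\log(n/\delta)/\varepsilon^2)$ for failure probability $\delta$. Theorem 3 shows that the recurrence of [6] is stable under pruning, so sampling can be avoided.

## 5. Examples

### 5.1 Directed cycle

Let $G$ be a directed cycle with $n\ge2$ vertices. Then $A$ is a permutation matrix with zero diagonal, and (5) gives
$$
F=\sum_{k\ge0}c^k(A^\top)^k=(I-cA^\top)^{-1}.
$$
Hence $\|F\|_\infty=1/(1-c)$ and $\|F^{-1}\|_\infty=1+c$. The bound of Theorem 1 is thus attained for every $c\in(0,1)$ and every $n\ge2$.

### 5.2 Star

Let $G$ be the undirected star with centre $0$ and leaves $1,\dots,N$, where $N\ge2$. The nonzero entries of $A$ are $A_{0i}=1$ and $A_{i0}=1/N$ for each leaf $i$, so $A$ is column stochastic. By (5), $F_{00}\ge1$ and $F_{i0}\ge c$ for each leaf. Therefore $\|F\|_1\ge1+cN$.

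Now take $d=e_1-e_2$, the difference of the coordinate vectors of two leaves. Rows 1 and 2 of $W$ are equal, so $W^\top D(d)W=0$ and $Fd=d$. Thus $\|F^{-1}\|_1\ge1$, and
$$
\kappa_1(F)\ge1+cN .
$$
So no bound depending on $c$ alone holds for all graphs in the column-sum norm. For example, $c=0.6$ and $N=32$ give $\kappa_1(F)\ge20.2$, whereas $2(1+c)/(1-c)^2=20$.

## 6. Conclusions and future work

A maximum principle gives the sharp row-sum condition number bound for the SimRank diagonal system in a few lines. It also identifies the entrywise SimRank error with the residual of that system. A natural next step is to compare Algorithm 1, which we have not tested numerically, with inexact GMRES and with sampling on large graphs.
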